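# Topic-aware Influence Maximization on Nearly Separable Networks: A Sharp Threshold at 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

In topic-aware influence maximization, a social network is preprocessed so that good seeds can be returned quickly for any mixture of $d$ topics. Chen, Lin and Yang showed that if no user takes part in two topics, a very small index reproduces the greedy algorithm on landmark mixtures. We ask how much of this guarantee survives when $r$ of the $n$ users take part in several topics. In the independent cascade model, for every fixed $d\ge2$, the answer is three quarters. Every approximation ratio below $3/4$ is achieved by an index of size polynomial in $r$, $\log n$ and the seed budget. Every ratio above $3/4$ requires size exponential in $r$, even with two seeds and on queries that the greedy algorithm solves optimally. The linear threshold model has no such barrier.

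## 1 Introduction

How strongly one person influences another depends on the subject. The topic-aware independent cascade (TIC) model of Barbieri et al. [3] accordingly gives each edge one probability per topic, and treats a propagating item as a mixture of topics. Each mixture defines its own instance of influence maximization [13], the problem of choosing $k$ seeds that activate as many users as possible.

Chen, Lin and Yang [6] proposed to answer all these instances from a small precomputed index. Their algorithms, Best Topic Selection (BTS) and Marginal Influence Sort (MIS), store seed sets at a few *landmark* weights for each topic. They proved that on a *fully separable* network, where no user belongs to two topics, MIS reproduces the greedy algorithm on landmark mixtures, provided the per-topic seed sets are disjoint.

The academic network that motivates their theorem is only nearly separable. This makes a difference, as their example of a tree with alternating topics shows. Join a root by topic 1 to $r$ users, and join each of these by topic 2 to many leaves. For an even mixture and $k=1$, both BTS and MIS miss the root and achieve ratio $O(1/r)$.

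In this paper we let the index grow with the overlap. Suppose that $r$ users are shared between topics, and call an index *compact* if its size is polynomial in $r$, $k$ and $\log n$. What fraction of the influence spread can a compact index guarantee?

We first make two structural observations (Section 3). They lead to a compact index with ratio $3/4-\varepsilon$, whose entries are spliced together from the solutions of two different mixtures (Section 4). We then show that no compact index achieves $3/4+\varepsilon$ (Section 5). Compared with [6], the contributions are as follows.

(a) Our guarantee holds for every network and mixture, without separability or sub-additivity assumptions, and the ratio does not decrease with the number of topics.

(b) The constant $3/4$ is optimal among all compact indexes. Beating it can require $n^{\Omega(1)}$ bits when only $O(\log n)$ users are shared.

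(c) The threshold is the same whether the benchmark is the optimum or, as in [6], the spread that the greedy algorithm actually attains. It is thus distinct from the computational threshold $1-1/e$.

(d) For two topics, every constant ratio below $3/4$ has the same quadratic cost in $r$, up to logarithmic factors.

The results are asymptotic, and the constants in the upper bound are large.

## 2 Preliminaries

Throughout, $d\ge2$ is fixed and $n\ge2$. Asymptotic notation hides constants that depend on $d$ and on the desired ratio.

### 2.1 Topic-aware independent cascade model

A network consists of a set $V$ of $n$ nodes and functions $p_1,\dots,p_d:V\times V\to[0,1]$ that vanish on the diagonal. A *mixture* is a vector $\lambda\in[0,1]^d$ with coordinate sum 1. We also use vectors $x\ge0$ with sum at most 1, and we compare vectors coordinatewise.

Give each edge $e$ an independent uniform variable $U_e\in(0,1]$. The edge is *$x$-live* if $U_e\le\sum_i x_ip_i(e)$. Let $\Gamma_x(S)$ be the set of nodes reachable from $S$ along $x$-live edges, and put
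$$\sigma(S,x)=\mathbb E|\Gamma_x(S)|,\qquad \mathrm{OPT}(x)=\max_{|S|\le k}\sigma(S,x)\in[1,n].$$
The spread $\sigma$ is monotone and submodular in $S$ [13]. A union bound over the edges gives
$$0\le\sigma(S,y)-\sigma(S,x)\le n^3\|y-x\|_1\qquad\text{for }x\le y.\tag{1}$$

### 2.2 Shared nodes and indexes

A node *belongs to* topic $i$ if it is an endpoint of an edge with $p_i>0$. It is *shared* if it belongs to at least two topics, and *private* otherwise. Let $R$ be the set of shared nodes and $r=|R|$. Full separability means $r=0$. Let $V_i$ be the set of private nodes of topic $i$, with isolated nodes placed in $V_1$.

An *index* is a bit string computed from the network and $k$. A fixed query algorithm reads the string and a mixture $\lambda$, and returns a set $S$ of at most $k$ nodes without further access to the network. The index has *ratio* $\alpha$ if $\sigma(S,\lambda)\ge\alpha\,\mathrm{OPT}(\lambda)$ for every $\lambda$.

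### 2.3 Two known results

*Reimer's inequality* [15]. In a finite product probability space, events $E$ and $F$ *occur disjointly* at an outcome if there are two disjoint sets of coordinates whose values force $E$ and $F$, respectively. This has probability at most $\Pr(E)\Pr(F)$.

*The Erdős–Szekeres theorem* [8]. Given two linear orders on $t^2+1$ objects, there are $t+1$ objects on which the orders are equal or opposite.

## 3 Structural Observations

### 3.1 Rounding after the first hop

A *hop* is a simple directed path, possibly of length zero, with no shared interior node. Let $H_x(u)$ be the set of nodes reached from $u$ by $x$-live hops. If $u\in V_i$, then $H_x(u)$ depends on $x$ only through $x_i$.

For $z\le x$, define
$$X_z(S,x)=\Gamma_z\Big((S\cap R)\cup\bigcup_{s\in S\setminus R}H_x(s)\Big)\subseteq\Gamma_x(S).$$
In this cascade the private seeds make their first hop at weights $x$, and everything else happens at weights $z$. The map $S\mapsto X_z(S,x)$ preserves unions. If $S\subseteq V_i\cup R$, then $X_z(S,x)$ depends on $x$ only through $x_i$.

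For $a\in R$, let $H_{i,t}(a)$ consist of $a$ and the nodes reached from $a$, when $x_i=t$, by live hops whose second node is in $V_i$. Then
$$H_x(a)=\{b\in R:(a,b)\text{ is }x\text{-live}\}\cup\bigcup_iH_{i,x_i}(a).\tag{2}$$
Define
$$\Phi_i(t)=\sum_{a\in R}\Big(t\sum_{b\in R}p_i(a,b)+\mathbb E|H_{i,t}(a)\cap R|+\ln\mathbb E|H_{i,t}(a)|\Big).$$
This function is continuous and nondecreasing, and it grows by at most $2r^2+r\ln n$ on $[0,1]$. Our first observation is that it controls the loss from rounding $x$ to $z$.

**Lemma 3.1.** *For every seed set $S$ and all $z\le x$,*
$$\sigma(S,x)-\mathbb E|X_z(S,x)|\le\mathrm{OPT}(x)\sum_i\big(\Phi_i(x_i)-\Phi_i(z_i)\big).$$

*Proof.* Write $A=X_z(S,x)=\Gamma_z(A_0)$, where $A_0$ is the set in the definition. Every $x$-live edge leaving a private node of $A_0$ ends in $A_0$.

Let $v\in\Gamma_x(S)\setminus A$. Take a simple $x$-live path from $S$ to $v$, and let $u$ be its last node in $A$. Take also a simple $z$-live path from $A_0$ to $u$. This second path contains a shared node. Otherwise $u$ would be a private node of $A_0$, and its successor on the first path would be in $A$.

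Let $a$ be the last shared node of the second path. Then $u\in H_z(a)\subseteq A$. Follow the second path from $a$ to $u$ and the first from $u$ to $v$. The result is a simple $x$-live path that lies in $H_z(a)$ up to $u$, and outside $A$ afterwards.

If this path has no shared node after $a$, then $v$ is a private node of $H_x(a)\setminus H_z(a)$.

Otherwise let $b$ be its first shared node after $a$, so that $b\notin A$. Give each edge one of three states: $z$-live, $x$-live only, or neither. We claim that the events
$$E_{ab}=\{b\in H_x(a)\setminus H_z(a)\}\quad\text{and}\quad\{v\in\Gamma_x(\{b\})\}$$
occur disjointly. The first is forced by the edges with tails in $H_z(a)$, which determine $H_z(a)$, together with the path from $u$ to $b$. The second is forced by the path from $b$ to $v$, whose nodes all lie outside $H_z(a)$.

Applying Reimer's inequality and summing over $v$, we get
$$\mathbb E|\Gamma_x(S)\setminus A|\le\sum_{a\in R}\mathbb E\big|H_x(a)\setminus(H_z(a)\cup R)\big|+\sum_{a,b\in R}\Pr(E_{ab})\,\sigma(\{b\},x).$$
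Fix $a$ and put $h_i(t)=\mathbb E|H_{i,t}(a)|$, so that $1\le h_i(z_i)\le h_i(x_i)\le\mathrm{OPT}(x)$. By (2), the term of $a$ in the first sum is at most
$$\sum_i\big(h_i(x_i)-h_i(z_i)\big)\le\mathrm{OPT}(x)\sum_i\ln\frac{h_i(x_i)}{h_i(z_i)}.$$
In the second sum we have $\sigma(\{b\},x)\le\mathrm{OPT}(x)$, and (2) gives
$$\sum_{b\in R}\Pr(E_{ab})\le\sum_i\Big((x_i-z_i)\sum_{b\in R}p_i(a,b)+\mathbb E|H_{i,x_i}(a)\cap R|-\mathbb E|H_{i,z_i}(a)\cap R|\Big).$$
Summing over $a$ proves the lemma. ∎

### 3.2 Two similar groups around a third

Section 5 will show that the first hop cannot be rounded in the same way. Instead, we will take the seeds of each topic from a query that gives this topic no more weight. Our second observation is that two similar groups of queries can supply all $d$ topics for a large third group. Write $\bar\phi(P)$ for the average of a function $\phi$ over $P$.

**Lemma 3.2.** *For every $\beta>0$ there is $\gamma=\gamma(d,\beta)>0$ with the following property. Let $Y\subset\mathbb R^d$ be finite and nonempty, and let $\phi$ map $Y$ into the unit ball of a Hilbert space. Then there are nonempty sets $P,Q,T\subseteq Y$, and a set $J\subseteq[d]$, such that*

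1. *$|T|\ge\gamma|Y|$ and $\|\bar\phi(P)-\bar\phi(Q)\|\le\beta$;*
2. *for all $x'\in P$, $x''\in Q$ and $x\in T$, we have $x'_i\le x_i$ for $i\in J$, and $x''_i\le x_i$ for $i\notin J$.*

*Proof.* Put $h=2^{2^{d-1}}+1$ and $K=h^{d+1}$. We maintain a nonempty set $Z$, initially $Y$. If $|Z|<K$, we stop and let $P=Q=T$ be one point of $Z$. Otherwise put $s=\lfloor|Z|/K\rfloor$ and choose $h$ disjoint groups of $sh^d$ points of $Z$.

We shrink each group by a factor $h$ so that the groups become linearly ordered in the first coordinate. To do so, scan the points in increasing order of this coordinate, each unfinished group collecting its own points. As soon as one has collected a $1/h$ fraction of its size, it keeps these points and is finished, and the other unfinished groups discard what they have collected. A group discards less than a $1/h$ fraction at most $h-1$ times, so every group finishes.

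Repeating this for the other coordinates leaves $h$ groups of size $s$ that are linearly ordered in every coordinate. After $d-1$ applications of the Erdős–Szekeres theorem, we have three groups $P,T,Q$ with $T$ in the middle in all $d$ orders. Property 2 holds with $J$ the set of coordinates in which $P$ comes first.

If $\|\bar\phi(P)-\bar\phi(Q)\|\le\beta$, we stop. Otherwise one of the two groups, say $P$, satisfies $\|\bar\phi(P)-\bar\phi(Z)\|>\beta/2$. With $\theta=|P|/|Z|\in[1/(2K),1/2]$, we have
$$\theta\|\bar\phi(P)\|^2+(1-\theta)\|\bar\phi(Z\setminus P)\|^2\ge\|\bar\phi(Z)\|^2+\theta\|\bar\phi(P)-\bar\phi(Z)\|^2.$$
Replacing $Z$ by one of $P$ and $Z\setminus P$ therefore raises $\|\bar\phi(Z)\|^2$ by at least $\beta^2/(8K)$, and keeps at least a $1/(2K)$ fraction of the points. This can happen at most $8K/\beta^2$ times, so $\gamma=(2K)^{-1-8K/\beta^2}$ suffices. ∎

## 4 A Preprocessing Based Algorithm

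A *reference rule* assigns a set $S^{\rm ref}(\lambda)$ of at most $k$ seeds to every mixture. It may be the optimal rule, the greedy algorithm, or any other. We compress it into a list of entries $(y,S,\hat\sigma)$, where $y$ is a landmark vector, $S$ is a seed set, and $\hat\sigma$ approximates $\sigma(S,y)$. The online step follows the rounding-down principle of BTS.

> **Algorithm 1: Hybrid Landmark Selection**
>
> **Input:** the list of entries and a mixture $\lambda$.
>
> 1. Among the entries with $y\le\lambda$, find one with the largest $\hat\sigma$.
> 2. Return its seed set $S$.

### 4.1 Preprocessing

Fix $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/10$ and $q=\lceil dn^3/\delta\rceil$.

**Grid.** Round every coordinate of every mixture down to a multiple of $1/q$. Let $G$ be the resulting set, so that $|G|=n^{O(1)}$. For $x\in G$, let $S_x$ maximize $\sigma(\cdot,x)$ among the reference sets of the mixtures that round to $x$. By (1), whenever $\lambda$ rounds to $x$,
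$$\sigma(S_x,x)\ge\sigma(S^{\rm ref}(\lambda),\lambda)-\delta.\tag{3}$$
Split $S_x$ into parts $S_{x,i}=S_x\cap V_i$, adding the shared seeds to $S_{x,1}$.

**Cells.** For each $i$, partition $[0,1]$ into at most $m=O(1+r^2+r\log n)$ intervals, on each of which $\Phi_i$ grows by at most $\delta/d$. A *cell* is a product of such intervals.

No point of $G$ is strictly below another in every coordinate, since the same would then hold for two mixtures. Hence two cells whose index vectors differ by a nonzero multiple of $(1,\dots,1)$ cannot both meet $G$. So at most $dm^{d-1}$ cells meet $G$.

**Classes.** Let $x\in G$, let $z$ be the lower corner of its cell, and let $M$ be the power of two with $M/2<\mathrm{OPT}(x)\le M$. The random sets
$$D_i(x)=X_z(S_{x,i},x)\setminus\bigcup_{j<i}X_z(S_{x,j},x),\qquad i\in[d],$$
partition $X_z(S_x,x)$. By Lemma 3.1, the quantity $w(x)=\sum_i\mathbb E|D_i(x)|$ satisfies
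$$\sigma(S_x,x)-\delta M\le w(x)\le M.\tag{4}$$
Two points of $G$ are in the same *class* if they have the same cell, the same $M$, and the same values of
$$\big\lfloor d\,\mathbb E|D_i(x)|/(\delta M)\big\rfloor\quad\text{and}\quad\big\lfloor d\,|S_{x,i}|/(\delta k)\big\rfloor\qquad\text{for all }i.$$
There are $O(m^{d-1}\log n)$ classes.

Say that a pair $(y,S)$ with $|S|\le k$ *serves* $x\in G$ if $y\le x$ and
$$\sigma(S,y)\ge\tfrac34\sigma(S_x,x)-8\delta\,\mathrm{OPT}(x).$$

**Lemma 4.1.** *Let $\gamma=\gamma(d,\delta/\sqrt d)$. For every nonempty subset $Y$ of a class, some pair $(y,S)$ with $y\in\frac1q\mathbb Z^d$ serves at least $\gamma|Y|$ points of $Y$.*

*Proof.* Let $\mu$ be the product of the law of $(U_e)$ with the counting measure on $V$. A random node set is a subset of this product space, and its measure is its expected size. By (4),
$$\phi(x)=M^{-1/2}\big(\mathbf 1_{D_1(x)},\dots,\mathbf 1_{D_d(x)}\big)$$
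lies in the unit ball of $L^2(\mu)^d$. Apply Lemma 3.2 with $\beta=\delta/\sqrt d$ to obtain $P,Q,T,J$.

For $x'\in P$ and $x''\in Q$, define the *hybrid*
$$S'=\bigcup_{i\in J}S_{x',i}\cup\bigcup_{i\notin J}S_{x'',i},\qquad y_i=\begin{cases}x'_i&i\in J,\\x''_i&i\notin J.\end{cases}$$
Then $z\le y\le x$ for every $x\in T$. The cascade $X_z$ from the $i$-th part depends only on coordinate $i$, so
$$\Gamma_y(S')\supseteq X_z(S',y)\supseteq\bigcup_{i\in J}D_i(x')\cup\bigcup_{i\notin J}D_i(x'').$$

Choose $x'\in P$ and $x''\in Q$ independently and uniformly, and put
$$f=\mathbb E_{x'}\sum_{i\in J}\mathbf 1_{D_i(x')},\qquad g'=\mathbb E_{x'}\sum_{i\notin J}\mathbf 1_{D_i(x')},\qquad g=\mathbb E_{x''}\sum_{i\notin J}\mathbf 1_{D_i(x'')}.$$
By independence, the average of $\sigma(S',y)$ is at least $\int(f+g-fg)\,d\mu$. Fix a hybrid that attains at least this value.

The sets $D_i(x')$ are disjoint, so $f+g'\le1$. Therefore
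$$fg'\le\tfrac14(f+g')^2\le\tfrac14(f+g').$$
Also $\|f\|_2\le\sqrt M$ and $\|g-g'\|_2\le\sqrt{dM}\,\beta=\delta\sqrt M$. By Cauchy–Schwarz,
$$\int fg\,d\mu\le\tfrac14\int(f+g')\,d\mu+\delta M.$$
For every $x\in T$, the definition of a class puts both $\int(f+g)\,d\mu$ and $\int(f+g')\,d\mu$ within $\delta M$ of $w(x)$. Together with (4), this gives
$$\sigma(S',y)\ge\tfrac34w(x)-\tfrac94\delta M\ge\tfrac34\sigma(S_x,x)-3\delta M.$$

The definition of a class also gives $|S'|\le(1+\delta)k$. By submodularity, deleting a seed of least marginal influence from a set of size $j$ retains at least a fraction $1-1/j$ of its spread. We can thus trim $S'$ to a set $S$ with $|S|\le k$ and $\sigma(S',y)\le(1+\delta)\sigma(S,y)$. The loss is at most $\delta\sigma(S,y)\le\delta M$. Since $M<2\,\mathrm{OPT}(x)$, the pair $(y,S)$ serves every $x\in T$. ∎

### 4.2 Approximation guarantee

**Theorem 4.1.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. For every network, budget and reference rule, there is a list of*
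$$O\big((1+r^2+r\log n)^{d-1}\log^2n\big)$$
*entries, of $O(k\log n)$ bits each, such that for every mixture $\lambda$, Algorithm 1 returns at most $k$ seeds $S$ with*
$$\sigma(S,\lambda)\ge\tfrac34\,\sigma(S^{\rm ref}(\lambda),\lambda)-\varepsilon\,\mathrm{OPT}(\lambda).$$
*In particular, there is a compact index with ratio $3/4-\varepsilon$.*

*Proof.* In each class, apply Lemma 4.1 repeatedly to the points not yet served. All are served after at most $1+\gamma^{-1}\ln|G|=O(\log n)$ rounds. Store each pair $(y,S)$, letting $\hat\sigma$ be $\sigma(S,y)$ rounded down to a multiple of $\delta$. This gives the size bound.

Let $\lambda$ round to $x$. Some entry serves $x$, and it is eligible in Algorithm 1. By monotonicity and (3), the returned set has spread at least
$$\tfrac34\big(\sigma(S^{\rm ref}(\lambda),\lambda)-\delta\big)-8\delta\,\mathrm{OPT}(\lambda)-\delta.$$
The claim follows from $\mathrm{OPT}(\lambda)\ge1$. ∎

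When $r=0$ we have $fg=0$, and the same proof gives 1 in place of $3/4$.

A standard range tree implements Algorithm 1 with $O(\log^dn)$ comparisons, at the cost of a polylogarithmic factor in space. Once the sets $S_x$ are given, preprocessing takes randomized polynomial time: there are at most $2^d|G|^2$ hybrids, their spreads can be estimated by simulation, and greedy set cover selects a list longer by a factor $O(\log n)$. Computing the sets $S_x$ is a separate cost, which depends on the reference rule.

### 4.3 The linear threshold model

In the topic-aware linear threshold model [3], $\sum_up_i(u,v)\le1$ for all $i$ and $v$. The spread is
$$\sigma(S,x)=\sum_P\prod_{e\in P}\sum_ix_ip_i(e),$$
where $P$ ranges over simple paths that meet $S$ exactly in their first node [10]. Inequality (1) remains valid, by the live-edge description of [13]. The results of [6] apply to both models, but the loss of one quarter does not occur in this one.

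**Proposition 4.1.** *In the linear threshold model, ratio $1-\varepsilon$ is achieved by $O(((r+1)\log^2n)^d)$ entries.*

*Proof.* Expand $\sigma(S,x)=\sum_Qc_Qx^Q$, where $Q$ is a path with a topic chosen on each edge and $x^Q$ is the corresponding monomial. If $c_Q>0$, the topic changes only at shared nodes, so at most $(dn)^{r+1}$ topic sequences occur. For a fixed sequence and last node, summing backwards along the path shows that the coefficients total at most 1. Hence $\sum_Qc_Q\le C:=n(dn)^{r+1}$.

Put $\zeta=\varepsilon/(2\ln C)$. If $S\neq\emptyset$ and $y_i\ge x_i^{1+\zeta}$ for all $i$, Jensen's inequality gives
$$\sigma(S,y)\ge C^{-\zeta}\sigma(S,x)^{1+\zeta}\ge(1-\varepsilon/2)\,\sigma(S,x).$$
For $x\in G$, keep the coordinates equal to 0 or 1. For the others, round $\ln(1/x_i)\in[1/q,\ln q]$ up to an integer power of $1+\zeta$. This produces such a vector $y\le x$, with $O(\zeta^{-1}\log n)$ possibilities per coordinate. Store an optimal seed set at each $y$. The grid and the rounding of $\hat\sigma$ lose at most a further $2\delta$. ∎

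## 5 Lower Bounds

We return to the TIC model. Both constructions use private nodes to build switches that test the weight of one topic. Put $\tau=1/(3d)$.

### 5.1 Switches

The first lemma is the classical amplification of Moore and Shannon [14], with the map used by Valiant [18].

**Lemma 5.1.** *Let $\theta\in[\tau,1]$ and $\Delta,\eta\in(0,1/2)$. There is a single-topic network of size $(1/(\Delta\eta))^{O(1)}$, with a source and a sink, such that at topic weight $t$ the source reaches the sink with probability at least $1-\eta$ if $t\ge\theta+\Delta$, and at most $\eta$ if $t\le\theta-\Delta$.*

*Proof.* Let $\psi=(\sqrt5-1)/2$ and $c=\tau^{-2}$, and define $\kappa$ by $1-(1-\kappa)^c=\psi$ with $0<\kappa<1$. Since $\psi<1-1/e$, we have $\kappa<\tau^2$. Take $c$ parallel paths of length two, with edge probabilities $\sqrt\kappa/\theta\le1$. They conduct with probability $F_0(t/\theta)$, where $F_0(u)=1-(1-\kappa u^2)^c$.

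The function $F_0$ is increasing on $[0,1/\tau]$, with $F_0(1)=\psi$ and $F_0'(1)>0$. So in both cases the probability is on the correct side of $\psi$, at distance $\Omega(\Delta)$.

Two parallel series of two copies of a network change its probability $u$ to $F(u)=2u^2-u^4$. We have $F(u)-u=u(1-u)(u^2+u-1)$, so $F$ moves points of $(0,1)$ away from $\psi$. Moreover $F'(\psi)=4\psi^2>1$ and $F'(0)=F'(1)=0$. Hence $O(\log(1/(\Delta\eta)))$ iterations suffice. Each multiplies the number of edges by four. ∎

A *threshold network* is a digraph whose nodes, called *junctions*, have nonnegative integer weights. Each arc has a label $(i,\theta)$ with $\theta\in[\tau,1]$, and is *on* at $\lambda$ if $\lambda_i>\theta$. Let $\mathrm{val}(S,\lambda)$ be the total weight reachable from $S$ along arcs that are on. Call $\lambda$ *$\Delta$-clear* if $\lambda_1\ge\tau$ and $|\lambda_i-\theta|\ge\Delta$ for every label.

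We *realize* a threshold network with $a$ arcs and total weight $w$ as follows. Replace each arc by a separate switch of its topic and threshold, with $\eta=1/(8aw)$. Let $n_0$ be the number of nodes so far, and put $W=8(n_0+2)/\tau$. Give each junction $W$ out-leaves per unit of weight, attached by edges with $p_1=1$.

The resulting network has size polynomial in the size of the digraph, $w$ and $1/\Delta$. Only junctions can be shared. For a seed set $S$, form $\pi(S)$ by deleting the leaves and replacing each interior node of a switch by the head of its arc.

**Lemma 5.2.** *If $\lambda$ is $\Delta$-clear and $|S|\le2$, then $\sigma(S,\lambda)/(\lambda_1W)\le\mathrm{val}(\pi(S),\lambda)+1/4$. If $S$ consists of junctions, then also $\sigma(S,\lambda)/(\lambda_1W)\ge\mathrm{val}(S,\lambda)-1/4$.*

*Proof.* With probability at least $1-1/(8w)$, exactly those switches conduct whose arcs are on. So the expected weight reached from a set of junctions is within $1/8$ of its value. Every junction reached from $S$ is also reached from $\pi(S)$. Finally, $\sigma(S,\lambda)$ exceeds $\lambda_1W$ times the expected weight reached by an amount between 0 and $n_0+2\le\lambda_1W/8$. ∎

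### 5.2 Ratios above 3/4

**Theorem 5.1.** *Fix $d\ge2$ and $\varepsilon\in(0,1/4)$. Let $r$ be even and sufficiently large, and put $N=\lfloor e^{\varepsilon^2r/2}\rfloor$. For $k=2$, any index with ratio $3/4+\varepsilon$ needs at least $N$ bits on some network with at most $r$ shared nodes and $n=N^{O(1)}$. The same holds if the ratio is measured against the greedy algorithm with exact marginal influences.*

*Proof.* Choose $N$ random binary words of length $r/2$. By Hoeffding's inequality, a given pair has relative distance outside $[1/2-\varepsilon,1/2+\varepsilon]$ with probability at most $2e^{-\varepsilon^2r}$. By the union bound, we can fix words $c_1,\dots,c_N$ for which no pair does.

Let $R=[r/2]\times\{0,1\}$, let $A_j=\{(s,c_j(s)):s\in[r/2]\}$, and let $B_j=R\setminus A_j$. These $2N$ sets have size $r/2$. Apart from the pairs $\{A_j,B_j\}$, any two of them cover at most $(3/4+\varepsilon/2)r$ elements.

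Put $t_j=1/3+j/(3N)$ and $\Delta=1/(6N)$. The junctions of our threshold network are:

- the elements of $R$, each of weight $N$;
- for each $j$, a junction $u_j$ of weight $j$, with an arc labeled $(1,t_j-\Delta)$ to each element of $A_j$;
- for each $j$, a junction $v_j$ of weight 0, with an arc labeled $(2,1-t_j-\Delta)$ to each element of $B_j$.

The realization has $N^{O(1)}$ nodes, and all its shared nodes lie in $R$.

The mixture $\lambda^j=(t_j,1-t_j,0,\dots,0)$ is $\Delta$-clear. At this mixture, the arcs of $u_l$ are on exactly when $l\le j$, and those of $v_l$ exactly when $l\ge j$. So $\{u_j,v_j\}$ is the only complementary pair whose arcs are all on. Its value is $Nr+j$, while every other set of at most two junctions has value at most
$$N\big((3/4+\varepsilon/2)r+2\big).$$

Neither $u_j$ nor $v_j$ is the head of an arc, so no other set of at most two seeds is mapped to $\{u_j,v_j\}$ by $\pi$. By Lemma 5.2, for large $r$, this pair is the only seed set with ratio at least $3/4+\varepsilon$ at $\lambda^j$.

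The junction $u_j$ alone has value $Nr/2+j$, which exceeds that of every other junction by at least 1. The greedy algorithm therefore chooses $u_j$ and then $v_j$, and is optimal at $\lambda^j$.

Now permute the names of $u_1,\dots,u_N$. The answers to the queries $\lambda^1,\dots,\lambda^N$ reveal the permutation, so the $N!$ networks have distinct indexes. One of these has at least $\log_2(N!)-1\ge N$ bits. ∎

Here $\log n=O(r)$, so a compact index would have only $r^{O(1)}$ bits. Combining Theorems 4.1 and 5.1 gives our main result.

**Corollary 5.1.** *For every fixed $d\ge2$, the supremum of the ratios achieved by compact indexes in the TIC model is $3/4$.*

### 5.3 Ratios below 3/4

Lowering the ratio further does not remove the polynomial dependence on $r$.

**Theorem 5.2.** *Fix $d\ge2$ and $\alpha\in(0,1)$. For $k=1$ and large $r$, any index with ratio $\alpha$ needs $\Omega\big((r/\log r)^{2\lfloor d/2\rfloor}\big)$ bits on some network with at most $r$ shared nodes and $n=r^{O(1)}$.*

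*Proof.* Let $\ell=\lfloor d/2\rfloor$, let $m$ be large, and put $I=\{0,\dots,m^2-1\}$. Encode $\xi\in I^\ell$ as the mixture
$$\lambda_{2j-1}=\frac1d\Big(1+\frac{\xi_j}{2m^2}\Big),\qquad\lambda_{2j}=\frac1d\Big(1-\frac{\xi_j}{2m^2}\Big),$$
with $\lambda_d=1/d$ if $d$ is odd. For $c\in I$, an arc of topic $2j-1$ can test $\xi_j\ge c$, and an arc of topic $2j$ can test $\xi_j\le c$. Placing the thresholds at half-integer values of $\xi_j$ makes all these mixtures $1/(4dm^2)$-clear.

Any condition $\xi_j\in Z$, with $Z\subseteq I$, can be tested with $3m+2$ junctions. Take an input, an output, and junctions $a_u,b_u,c_u$ for $0\le u<m$, with the following arcs.

| Arc | Present | Test |
|---|---|---|
| input $\to a_u$ | always | $\xi_j\le mu+m-1$ |
| $a_u\to b_v$ | if $mu+v\in Z$ | $\xi_j\ge mu+v$ |
| $b_v\to c_u$ | if $mu+v\in Z$ | $\xi_j\le mu+v$ |
| $c_u\to$ output | always | $\xi_j\ge mu$ |

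A conducting path through $a_u,b_v,c_{u'}$ forces $u=u'=\lfloor\xi_j/m\rfloor$, and then $\xi_j=mu+v\in Z$. Conversely, each element of $Z$ has such a path.

A *chain* consists of $\ell$ such tests in series, one per coordinate. Its last junction has weight 1 and the others have weight 0. Take $L$ disjoint chains, and put each element of $I$ into each of their sets $Z$ independently with probability $\rho=\alpha/8$. Let $C(\xi)$ be the set of chains that conduct at $\xi$. By Chernoff and union bounds, for a suitable $L=\Theta(\log m)$ we can fix the sets so that, for all $\xi\ne\xi'$,
$$|C(\xi)|\ge\rho^\ell L/2,\qquad|C(\xi)\cap C(\xi')|\le2\rho^{\ell+1}L.$$

For each $\xi$, add a junction $s_\xi$ of weight 0, with arcs testing $\xi_1\ge0$ to the inputs of the chains in $C(\xi)$. These junctions are private to topic 1. The realization thus has $O(m\log m)$ shared nodes and $m^{O(1)}$ nodes in all.

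At the mixture encoding $\xi$, the junction $s_\xi$ has value $|C(\xi)|=\Omega(\log m)$. Every other $s_{\xi'}$ has value at most $\frac\alpha2|C(\xi)|$, and every remaining junction has value at most 1. By Lemma 5.2, the only seed with ratio at least $\alpha$ is $s_\xi$. Permuting the names of these $m^{2\ell}$ junctions shows, as before, that $m^{2\ell}$ bits are needed. Take $m=\Theta(r/\log r)$. ∎

For $d=2$, Theorem 4.1 uses $O(r^2\log^3r)$ bits on these networks, so the two bounds agree up to logarithmic factors.

## 6 Related Work

Kempe et al. [13] formulated influence maximization in the two diffusion models used here, and Barbieri et al. [3] added topics. The work closest to ours is [6], from which we take separability, landmarks and the rounding-down rule.

Aslay et al. [1] aggregate the seed sets of similar indexed items. S. Chen et al. [5] use sampled mixtures to bound the spread and speed up an online search, with guarantees under an arborescence approximation of the cascade. Kalimeris et al. [12] cover a $d$-dimensional parameter space by $n^{O(d)}$ points, using an estimate like (1). Our grid is a cover of this kind. Helfrich et al. [11] construct approximation sets for objectives that are linear in the parameters, which influence spread is not. Recent algorithms [16, 19] achieve ratio $1-1/e-\varepsilon$ on a single instance in time nearly linear in the size of the network. None of these works bounds the size of an index in terms of topic overlap.

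The constant $3/4$ has two precedents. It is the communication threshold for two-bidder XOS auctions; see [7, 9], and [4] for simultaneous protocols. Independent sampling and complementary random half-sets are standard tools there. Also, Trotter and Winkler [17] proved that every sufficiently long sequence of events contains $E_i,E_j$ with $i<j$ and $\Pr(E_i\setminus E_j)<1/4+\varepsilon$. Lemmas 3.2 and 4.1 can be viewed as a positive-density version of this phenomenon for $d$ orders.

Our proof combines the energy increment familiar from regularity lemmas with the Erdős–Szekeres fact that underlies the box-covering problem of Bárány and Lehel [2]. This geometric step reduces $d$ topics to two groups, which is why the threshold does not depend on $d$.

## 7 Future Work

Our results do not decide whether a compact index attains exactly $3/4$. For $d\ge3$, the exponent of $r$ below the threshold lies between $2\lfloor d/2\rfloor$ and $2(d-1)$. The constant $1/\gamma$ in our proof is triply exponential in $d$ and exponential in $1/\varepsilon^2$, and a practical algorithm would need a much smaller one. Finally, our lower bounds use directed edges, and the threshold may be higher when influence is symmetric.
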